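\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\irr}[1]{\mathcal H^{(#1)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vskip 2mm\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Subquadratic and Stable Clebsch--Gordan Products\\ of Single Irreducible Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Clebsch--Gordan product $\irr{l_1}\times\irr{l_2}\to\irr{l_3}$ with degrees at most $l$ has
$O(l)$ inputs and outputs, but the known algorithms need at least about $l^2$ operations for a general
triple. We compute it to accuracy $\eps$ with $O(l^{4/3}\log^5(l/\eps))$ operations on numbers of
$O(\log(l/\eps))$ bits, for all triples, of either parity and including half-integers. We also prove that
$4/3$ is the best possible exponent for bilinear algorithms that do not amplify rounding noise.
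Following Maennel, Unke and M\"uller, we replace the Clebsch--Gordan product by another covariant
product, which by Schur's lemma differs from it only by a scalar. Ours is an integral over the
rotation group that can be sampled on a very coarse grid.
\end{abstract}

\section*{Introduction}
The Clebsch--Gordan product couples angular momenta in quantum mechanics, gives the bispectrum of a
signal on the sphere, and is the transvectant of classical invariant theory. It is also the main
nonlinear operation in rotation equivariant neural networks \cite{TFN}, and this has led to much recent
work on its cost.

Most of that work treats all degrees up to some $L$ together. Maennel, Unke and M\"uller \cite{MUM}
encode such a collection of features as a matrix and multiply matrices in $O(L^3)$ steps. Their product
is covariant, so on each \emph{path} $(l_1,l_2,l_3)$ it is a scalar multiple of the Clebsch--Gordan
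product. One can instead multiply functions on the sphere \cite{Luo}, at some loss of expressivity
\cite{Price}, and recover the missing odd paths from vector fields \cite{Xie} or Poisson brackets
\cite{BLD}. In this way Xie et al.\ \cite{Xie} compute all paths separately in $O(L^4\log^2L)$ steps,
which is nearly the size of the output.

These savings come from sharing work between paths. For a single path of degrees about $l$, the matrix
has about $l^2$ entries and the grid on the sphere has about $l^2$ points. This is no better than
summing the $O(l^2)$ terms that the selection rule allows. Special cases are cheaper: one factor may be
the spherical harmonic of a single direction \cite{PZ}, or $l_3$ may be close to $l_1+l_2$, where a few
polynomial multiplications suffice. For a general path such as $l_1=l_2=l_3$ we know of no earlier
algorithm, exact or approximate, with an exponent below $2$.

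This leaves the basic question \emph{whether one Clebsch--Gordan product can be computed in
subquadratic time, and with which exponent}. We answer it for computation to any prescribed accuracy,
the setting of the fast multipole method \cite{GR}.

\section*{Results and discussion}
Let $\irr l$, $l\in\{0,\frac12,1,\dots\}$, be the complex irreducible representation of $SU(2)$ with
orthonormal weight basis $e_{-l},\dots,e_l$. We fix $l_1,l_2,l_3$ that satisfy the triangle inequalities
and have an integer sum, and an accuracy $0<\eps\le\frac12$. Throughout,
\[
  l=\max(l_1,l_2,l_3)\ge1,\qquad n=2l+1,\qquad p=\lceil\log(n/\eps)\rceil .
\]
The invariants in $\irr{l_1}\otimes\irr{l_2}\otimes\irr{l_3}$ are the multiples of one unit vector $T$.
Its coordinates $T_{m_1m_2m_3}$ are the Wigner $3j$ symbols, which are real and vanish unless
$m_1+m_2+m_3=0$. We write the Clebsch--Gordan product as
\begin{equation}\label{eq:cg}
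  (x\star y)_{m_3}=\sqrt{2l_3+1}\sum_{m_1,m_2}T_{m_1m_2m_3}\,x_{m_1}y_{m_2}.
\end{equation}
Up to signs and the relabeling $m_3\mapsto-m_3$, this is the orthogonal projection of $x\otimes y$ to
$\irr{l_3}$.

A \emph{bilinear algorithm with $R$ products} is an approximation of $T$ by
\begin{equation}\label{eq:dec}
  \widetilde T=\sum_{r=1}^R c_r\;u_r\otimes v_r\otimes w_r,\qquad \|u_r\|=\|v_r\|=\|w_r\|=1 .
\end{equation}
It evaluates the sum in \eqref{eq:cg} as $\sum_r c_r(u_r\cdot x)(v_r\cdot y)\,w_r$, where
$u\cdot x=\sum_mu_mx_m$. We call $\kappa=(\sum_r|c_r|^2)^{1/2}$ its \emph{noise gain}. If the $R$
products have independent relative errors of mean $0$ and variance $\delta^2$, the root mean square
error in $\widetilde T$ is $\kappa\delta$. This is an $\ell^2$ version of the growth factor of \cite{DL}.
Direct summation has $R=O(l^2)$ and $\kappa=1$.

\head{General theorems:}
Norms of vectors and tensors are Euclidean. Constants that depend only on $l_1,l_2,l_3,\eps$ are
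precomputed, as the table of $3j$ symbols is for direct summation.

\begin{theorem}[Fast product]\label{thm:fast}\hfill
\begin{enumerate}
\item There is a bilinear algorithm with $\|\widetilde T-T\|\le\eps$ and $R=O(l^{4/3}p^2)$.
\item A vector $z$ with $\|z-x\star y\|\le\eps\|x\|\|y\|$ can be computed with
  $O(l^{4/3}p^3\log^2n)$ arithmetic operations in total. For unit vectors $x,y$, fixed point numbers
  of $O(p)$ bits suffice.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:opt}
Let $l_1=l_2=l_3=l$ be an integer.
\begin{enumerate}
\item Every bilinear algorithm with $\|\widetilde T-T\|\le\frac12$ satisfies $R\,\kappa^2\ge c\,l^{4/3}$,
  with an absolute constant $c>0$.
\item For even $l$, part 1 of Theorem~\ref{thm:fast} holds with $\kappa=O(1)$.
\end{enumerate}
\end{theorem}
\noindent
So among bilinear algorithms with noise gain $l^{o(1)}$, the worst case exponent of the Clebsch--Gordan
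product is exactly $4/3$. The proofs are in Appendices \ref{sec:fast} and \ref{sec:opt}.

\head{Computational bottleneck:}
The idea we take from \cite{MUM} is that any covariant product may stand in for \eqref{eq:cg}, provided
that the scalar in Schur's lemma does not vanish. Choose vectors $u_i\in\irr{l_i}$ and put
$\psi=u_1\otimes u_2\otimes u_3$. Then
\begin{equation}\label{eq:schur}
  \int_{SU(2)} gu_1\otimes gu_2\otimes gu_3\;dg=\lambda\,T,\qquad \lambda=\langle T,\psi\rangle .
\end{equation}
If $\lambda\neq0$, every quadrature rule for this integral is a bilinear algorithm. The choice $u_i=e_0$
gives the product of functions on the sphere used in \cite{Luo}. Its integrand oscillates at frequency
about $l$ in two directions, which accounts for the $l^2$ grid points. The frequencies that occur in
\eqref{eq:schur} are the total spins that occur in $\psi$. We therefore look for a product vector $\psi$
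whose total spin is as small as possible.

\head{Sampled product construction:}
The following heuristic explains our choice. A vector with weights $|m|\le M$ can be localized at a
longitude $\varphi$ up to an error $1/M$. The raising operator acts on it roughly as
\[
  \sqrt{l^2-m^2}\;e^{i\varphi+O(1/M)}=l\,e^{i\varphi}+O(l/M)+O(M^2/l).
\]
Both errors are of order $l^{1/3}$ when $M=l^{2/3}$. If the three numbers $l_ie^{i\varphi_i}$ form a closed
triangle, the main terms cancel, and the weight zero part of $\psi$ has total spin about $l^{1/3}$.
A grid of about
\[
  l^{1/3}\times l^{1/3}\times l^{2/3}
\]
Euler angles then suffices, although it is far too coarse for each single factor. The algorithm is:
\begin{enumerate}
\item Evaluate $(gu_1)\cdot x$ and $(gu_2)\cdot y$ for all $g$ in the grid.
\item Multiply these values with each other, with the quadrature weights, and with
  $\sqrt{2l_3+1}/\lambda$.
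\item Use the results as coefficients in a linear combination of the vectors $gu_3$.
\end{enumerate}
Appendix~\ref{sec:local} constructs the $u_i$ and bounds $|\lambda|$ from below. It uses no asymptotic
formula for $3j$ symbols, so flat and thin triangles are covered as well. Steps 1 and 3 take time nearly
linear in the size of the grid, by the divide and conquer method of Gu and Eisenstat \cite{GE} in the
form used by Tygert \cite{Tygert}.

Averages like \eqref{eq:schur} with coherent states $u_i$ are the coherent intertwiners of \cite{LS}.
Localized test vectors for invariant functionals are a standard tool for automorphic periods
\cite{BR,NV}. What is new here is to stretch them so that \eqref{eq:schur} can be undersampled.

\head{Matrix construction for the lower bound:}
For Theorem~\ref{thm:opt} we show that no single product $u\otimes v\otimes w$ captures much of $T$.
Here we use the matrix encoding of \cite{MUM} itself,
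\begin{equation}\label{eq:mat}
  \mathrm{Mat}_{n\times n}\simeq\irr0\oplus\irr1\oplus\dots\oplus\irr{2l}.
\end{equation}
The distribution of the total spin of $u\otimes v$ is obtained by pairing the components of the matrices
$uu^*$ and $vv^*$, with $6j$ symbols as coefficients. These coefficients change by only $O(l^{-1/3})$ over
$l^{1/3}$ consecutive spins, so spin $l$ has probability $O(l^{-1/3})$. Comparing one value with a short
average is modeled on the argument of Bernstein and Reznikov \cite{BR}. The corresponding exponent is
also known for trilinear oscillatory integrals \cite{Xiao}.

\head{Full architectures:}
A layer with any set of $P$ paths of degree at most $L$, with arbitrary weights, now costs $PL^{4/3}$
operations up to logarithms. For general sets of paths this improves on both the direct bound $PL^2$ and
the bound of \cite{Xie} in the range $P\le L^{8/3-\delta}$, for any fixed $\delta>0$. For example, any $O(L^2)$
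bispectrum coefficients cost $L^{10/3}$ instead of $L^4$, up to logarithms. This is the order of the
number of invariants that a complete descriptor of a band limited signal needs \cite{Mathe}.
Similarly, each of the complete features of \cite{MUM} is a chain of matrix--vector products, and each
link of the chain is one Clebsch--Gordan product. It can now be applied in much less time than it takes
to write down the matrix.

\vskip2mm\noindent
In summary, a single Clebsch--Gordan product costs $l^{4/3}$ operations up to logarithms. Three limits of
this statement should be noted. Theorem~\ref{thm:fast} concerns approximation and gives no bound on the
exact tensor rank of $T$. Theorem~\ref{thm:opt} does not exclude faster algorithms whose noise gain is a
power of $l$. Finally, the results are asymptotic: our constants are large, and we claim no speedup at
the small degrees now used in atomistic models.

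\appendix
\vskip8mm\noindent{\huge\bf Appendix}
\section*{Organization of the appendix}
{\bf A. Background from representation theory.} Notation and standard formulas.\\
{\bf B. Localized vectors.} A product vector of small total spin for which $\lambda$ is not too small.\\
{\bf C. Proof of Theorem~\ref{thm:fast}.} The grid, and the fast evaluation on it.\\
{\bf D. A bound for $6j$ symbols.} The estimate behind the lower bound.\\
{\bf E. Proof of Theorem~\ref{thm:opt}.} The lower bound, and the noise gain of our algorithm.

\vskip2mm\noindent
The letters $C,c$ denote positive absolute constants that may change from line to line. We write
$X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. We assume that $l$ exceeds a large
absolute constant. For bounded $l$, direct summation gives the upper bounds, and the lower bound follows
from $\frac12\le\|\widetilde T\|\le\kappa\sqrt R$.

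\section{Background from representation theory}\label{sec:back}
The following facts can be found in \cite{Edmonds}. On $\irr j$ the generators $J_x,J_y,J_z$ and
$J_\pm=J_x\pm iJ_y$ satisfy $J_-=J_+^*$ and
\begin{equation}\label{eq:raise}
  J_ze_m=me_m,\qquad J_+e_m=a_me_{m+1},\qquad a_m=\sqrt{(j+\tfrac12)^2-(m+\tfrac12)^2}.
\end{equation}
On a tensor product, each generator is the sum of its actions on the factors. Since $T$ is invariant,
\begin{equation}\label{eq:inv}
  \langle T,J\chi\rangle=0\qquad\text{for every generator $J$ and every tensor $\chi$}.
\end{equation}
Scalar products are linear in the second argument. In Euler angles
$g=e^{-i\alpha J_z}e^{-i\beta J_y}e^{-i\gamma J_z}$ has the matrix entries
$e^{-ik\alpha}d_{km}(\beta)e^{-im\gamma}$, where $d(\beta)$ is real orthogonal. For integer $j$,
$d_{00}(\beta)$ is the Legendre polynomial $P_j(\cos\beta)$.

The \emph{coherent states} are the vectors $ge_j$. The direction of $ge_j$ is the image of the north pole
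under $g$. If it lies on the equator, the $m$-th coordinate has squared modulus $4^{-j}\binom{2j}{j+m}$.

For Appendices \ref{sec:6j} and \ref{sec:opt}, let $l$ be an integer, and for $0\le k,s\le 2l$ put
\[
  f^k_s=(-1)^{k+s}\,n\begin{Bmatrix}l&l&s\\ l&l&k\end{Bmatrix}.
\]
Then $f^k_s=f^s_k$, $f^0_s=1$, and
\begin{equation}\label{eq:orth}
  \sum_s(2s+1)f^k_sf^{k'}_s=\frac{n^2}{2k+1}\,\delta_{kk'} .
\end{equation}
With $b_s=s(n^2-s^2)$, so that $b_0=b_n=0$, the three term recurrence for $6j$ symbols \cite{SG} reads
\begin{equation}\label{eq:rec}
  b_{s+1}(f^k_{s+1}-f^k_s)-b_s(f^k_s-f^k_{s-1})=-2k(k+1)(2s+1)f^k_s .
\end{equation}
(It is the difference equation of the Racah polynomial
$f^k_s={}_4F_3(-k,k+1,-s,s+1;\,1,1+n,1-n;\,1)$.)
Let $O_{k\mu}$, $|\mu|\le k$, be an orthonormal basis of the summand $\irr k$ in \eqref{eq:mat}, and put
$\Omega_k=\sum_\mu O_{k\mu}\otimes O_{k\mu}^*$. By \cite[(7.1.6)]{Edmonds}, $\Omega_k$ acts on the summand
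$\irr s$ of $\irr l\otimes\irr l$ as the scalar $(-1)^k(2k+1)f^k_s/n$. By \eqref{eq:orth}, the projection
to that summand is therefore
\begin{equation}\label{eq:proj}
  \Pi_s=\frac{2s+1}{n}\sum_k(-1)^kf^k_s\,\Omega_k .
\end{equation}

\section{Localized vectors}\label{sec:local}
\subsection{Approximate eigenvectors of the raising operator}
Call the $i$-th factor \emph{long} if $l_i\ge l^{1/3}$, and \emph{short} otherwise. We define vectors
\[
  u_i(\varphi)=\sum_m G_i(m)\,e^{-im\varphi}e_m\in\irr{l_i}
\]
and numbers $\zeta_i(\varphi)$. For a short factor, take $G_i=1$ and $\zeta_i=0$. For a long factor put
$L_i=l_i+\frac12$, $M_i=\frac14l_i^{2/3}$, $\zeta_i=L_ie^{i\varphi}$ and
\[
  \eta(t)=\cos^{2p}\Big(\frac{\pi t}{2M_i}\Big)\ \text{ for }|t|\le M_i,\qquad
  \eta(t)=0\ \text{ otherwise.}
\]
Let $m_0$ be the lowest weight in $[-M_i,M_i]$. Set $\tau_{m_0}=1$ and $\tau_{m+1}=\tau_ma_m/L_i$. Then take
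$G_i(m)=\eta(m)\tau_m$ for $m\ge m_0$, and $G_i(m)=0$ for $m<m_0$.

By \eqref{eq:raise}, $0\le\tau_m\le1$. Inside $[-M_i,M_i]$ there are at most $2M_i$ factors $a_m/L_i$, each
at least $1-M_i^2/l_i^2$. Hence $\tau_m\ge1-2M_i^3/l_i^2\ge\frac12$ there. In particular,
\begin{equation}\label{eq:Glow}
  G_i(m)\ge2^{-p-1}\qquad\text{for }|m|\le M_i/2 .
\end{equation}

\begin{lemma}\label{lem:eig}
Let $\rho=20\,p\,l^{1/3}$. For every factor, every $\varphi$ and $0\le s\le p$,
\[
  \|(J_+-\zeta_i(\varphi))^su_i(\varphi)\|\le\sqrt n\,\rho^s .
\]
\end{lemma}
\begin{proof}
For a short factor, $\|J_+\|\le l_i+\frac12\le\rho$. For a long factor, the vectors
$\tilde e_m=\tau_me^{-im\varphi}e_m$ satisfy $J_+\tilde e_m=\zeta_i\tilde e_{m+1}$, where
$\tilde e_{l_i+1}=0$. With $(\nabla\eta)(t)=\eta(t-1)-\eta(t)$ this gives
\[
  (J_+-\zeta_i)^su_i=\zeta_i^s\sum_{m_0\le m\le l_i}(\nabla^s\eta)(m)\,\tilde e_m .
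\]
The function $\eta$ is $2p-1\ge p$ times continuously differentiable on $\mathbb R$. On its support it is a
convex combination of exponentials with frequencies at most $\pi p/M_i$. So
$|\nabla^s\eta|\le\sup|\eta^{(s)}|\le(\pi p/M_i)^s$. Finally, $\pi pL_i/M_i\le\rho$.
\end{proof}

\subsection{The scalar in Schur's lemma}
For $\varphi=(\varphi_1,\varphi_2,\varphi_3)$ write
\[
  \psi(\varphi)=u_1(\varphi_1)\otimes u_2(\varphi_2)\otimes u_3(\varphi_3),\qquad
  \lambda(\varphi)=\langle T,\psi(\varphi)\rangle .
\]
Let each $\varphi_i$ range over the multiples of $2\pi/(3n)$ in $[0,2\pi)$. Fix a triple that maximizes
$|\lambda(\varphi)|$, and denote the resulting objects by $u_i,\zeta_i,\psi,\lambda$.

\begin{lemma}\label{lem:lambda}
$|\lambda|\ge e^{-Cp}$.
\end{lemma}
\begin{proof}
We first show that $T$ has some mass near $m=0$. For independent uniformly random coherent states
$\xi_i\in\irr{l_i}$, the mean of $|\langle T,\xi_1\otimes\xi_2\otimes\xi_3\rangle|^2$ is
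$\prod_i(2l_i+1)^{-1}\ge n^{-3}$, by Schur's lemma. Choose $\xi=\xi_1\otimes\xi_2\otimes\xi_3$ that maximizes
this overlap, and let $\nu_i\in\mathbb R^3$ be the direction of $\xi_i$.

These directions satisfy the familiar closure condition. To see this, fix $i$ with $l_i>0$, and rotate all
three factors so that $\xi_i=e_{l_i}$. Then $J_x\xi_i=\sqrt{l_i/2}\,e_{l_i-1}$ and $J_y\xi_i=iJ_x\xi_i$.
The modulus of the overlap is nonzero, and it is stationary under rotations of $\xi_i$ about the $x$ and $y$
axes. So the overlap vanishes when $\xi_i$ is replaced by $e_{l_i-1}$. If $\mathbf J^{(i)}$ denotes
$(J_x,J_y,J_z)$ acting on factor $i$, this says
\[
  \langle T,\mathbf J^{(i)}\xi\rangle=l_i\nu_i\,\langle T,\xi\rangle .
\]
This identity is covariant, and it is trivial for $l_i=0$. Summing over $i$ and using \eqref{eq:inv} gives
$\sum_il_i\nu_i=0$. So the $\nu_i$ with $l_i>0$ lie in a plane through the origin, and after a common
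rotation they lie on the equator.

The weights of $\xi_i$ are now binomially distributed. For a long factor, Hoeffding's inequality bounds the
mass outside $|m|\le M_i/2$ by $2\exp(-l_i^{1/3}/64)\le2\exp(-l^{1/9}/64)=o(n^{-3})$. Let $\mathcal B$ be the
set of triples $m$ with $|m_i|\le M_i/2$ for all long factors. It follows that
$\sum_{m\in\mathcal B}T_m^2\ge\frac14n^{-3}$.

By Parseval's identity on the grid of angles and by \eqref{eq:Glow}, the mean of $|\lambda(\varphi)|^2$ is
\[
  \sum_mT_m^2\prod_iG_i(m_i)^2\ \ge\ \tfrac14\,n^{-3}\,2^{-6(p+1)} .
\]
Since $n\le e^p$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:small}
$\|J_+^p\psi\|\le(C\rho)^p$.
\end{lemma}
\begin{proof}
Put $\zeta=\zeta_1+\zeta_2+\zeta_3$. The raising operators of the three factors commute, so
Lemma~\ref{lem:eig} and the multinomial theorem give
\begin{equation}\label{eq:three}
  \|(J_+-\zeta)^s\psi\|\le n^{3/2}(3\rho)^s\qquad(0\le s\le p).
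\end{equation}
By \eqref{eq:inv}, $\langle T,(J_+-\zeta)^p\psi\rangle=(-\zeta)^p\lambda$. Together with
Lemma~\ref{lem:lambda} this forces $|\zeta|\le C\rho$, so the triangle is nearly closed. Now expand
$J_+^p=((J_+-\zeta)+\zeta)^p$ and use \eqref{eq:three} again:
$\|J_+^p\psi\|\le n^{3/2}(3\rho+|\zeta|)^p\le(C\rho)^p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fast}}\label{sec:fast}
\subsection{The number of products}
Let $Q\ge2p$ and $Q'>3l^{2/3}$ be powers of two, with $Q'$ minimal. The grid consists of the
$g=e^{-i\alpha J_z}e^{-i\beta J_y}e^{-i\gamma J_z}$ with
\[
  \alpha\in\tfrac{2\pi}{Q}\{0,\dots,Q-1\},\qquad P_Q(\cos\beta)=0,\ \ 0<\beta<\pi,\qquad
  \gamma\in\tfrac{2\pi}{Q'}\{0,\dots,Q'-1\}.
\]
We give $\alpha$ and $\gamma$ equal weights, and $\beta$ the Gauss--Legendre weights. The resulting weights
$\omega_g$ are positive, and we normalize their sum to $1$. So $\mathcal A=\sum_g\omega_g\,g$ acts on the
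triple tensor product with norm at most $1$.

\begin{lemma}\label{lem:quad}
$\|\mathcal A\psi-\lambda T\|\le(2/Q)^p\,\|J_+^p\psi\|$.
\end{lemma}
\begin{proof}
The total weights in $\psi$ are integers of absolute value less than $Q'$. So the average over $\gamma$
projects $\psi$ to its weight zero part. Write this part as $\sum_j\psi_j$, with $\psi_j$ in the isotypic
component of spin $j$. Then $\psi_0=\lambda T$, and each nonzero $\psi_j$ is a multiple of the vector $e_0$
in some copy of $\irr j$.

Let $0<j<Q$. The average over $\alpha$ sends $e^{-i\beta J_y}\psi_j$ to $P_j(\cos\beta)\psi_j$. The
Gauss--Legendre rule is exact for $P_j$, so $\mathcal A\psi_j=0$. Hence the error is at most
$(\sum_{j\ge Q}\|\psi_j\|^2)^{1/2}$.

For $j\ge Q\ge2p$, \eqref{eq:raise} gives $\|J_+^p\psi_j\|\ge(Q/2)^p\|\psi_j\|$. The vectors $J_+^p\psi_j$
are orthogonal, and their sum is the weight $p$ part of $J_+^p\psi$. This proves the bound.
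\end{proof}

By Lemmas \ref{lem:lambda}, \ref{lem:small} and \ref{lem:quad} we can choose $Q\asymp p\,l^{1/3}$ such that
\begin{equation}\label{eq:Ttilde}
  \widetilde T=\lambda^{-1}\sum_g\omega_g\;gu_1\otimes gu_2\otimes gu_3
\end{equation}
satisfies $\|\widetilde T-T\|\le e^{-p}\le\eps/n$. The sum has $Q^2Q'=O(l^{4/3}p^2)$ terms. This proves
part~1.

\subsection{Partial rotation matrices}
Rotating $x$ once for each pair $(\alpha,\beta)$ would cost at least $Q^2n>l^{5/3}$ operations. Instead we
apply submatrices of $d(\beta)$ in time nearly linear in their side length. The method is that of
\cite{GE,Tygert}. We include the proof, since we need it for submatrices and with a bound on the precision.

\begin{lemma}\label{lem:partial}
Let $j\le l$. Let $A$ be a real symmetric tridiagonal matrix with simple eigenvalues $-j,-j+1,\dots,j$ and
real orthonormal eigenvectors $d_k$. Let $S$ be a set of eigenvalues and $I$ an interval of indices, with
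$|S|,|I|\le h$. For any fixed $K$, the linear map
\[
  (x_k)_{k\in S}\ \longmapsto\ \Big(\sum_{k\in S}x_kd_k\Big)\Big|_I
\]
can be applied with error $e^{-Kp}$ in operator norm using $O(hp\log^2n)$ operations.
\end{lemma}
\begin{proof}
For an interval of indices $X$, diagonalize the principal submatrix as $A_X=U_X\Lambda_XU_X^T$, with $U_X$
orthogonal. Its eigenvalues lie in $[-l,l]$. Deleting the entries of $A$ that connect $X$ to its
complement changes $A$ by a matrix of rank at most $4$. By interlacing, every real interval of length $1$
therefore contains $O(1)$ eigenvalues of $A_X$.

Let $X'\subseteq X$ be a subinterval, and let $\pi$ be the restriction to $X'$. In the two eigenbases,
$\pi$ has the matrix $B=U_{X'}^T\pi U_X$. We have $\|B\|\le1$ and
\[
  \Lambda_{X'}B-B\Lambda_X=U_{X'}^T(A_{X'}\pi-\pi A_X)U_X .
\]
The matrix in parentheses has at most two nonzero entries, each of size at most $l$. So, if
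$\mu'_s$ and $\mu_t$ are the eigenvalues of $A_{X'}$ and $A_X$,
\begin{equation}\label{eq:cauchy}
  (\mu'_s-\mu_t)B_{st}=q_sr_t+q'_sr'_t,\qquad |q_s|,|q'_s|\le l,\quad |r_t|,|r'_t|\le1 .
\end{equation}

We apply $B$ to a vector with a given support of size $h'$ by multipole expansions \cite{GR}. Divide
$\mathbb R$ into dyadic boxes of lengths $1,2,4,\dots$. There are $O(h')$ relevant pairs $(s,t)$ for which
$\mu'_s$ and $\mu_t$ lie in equal or adjacent unit boxes. For these we use the stored entry $B_{st}$.
Every other pair lies in exactly one pair of nonadjacent boxes of equal length whose parents are adjacent.
Each box has at most three such partners, and $O(\log n)$ lengths occur. If the boxes have length $D$, and the
one containing $\mu_t$ has center $z$, then
\[
  \frac1{\mu'_s-\mu_t}=\frac1D\sum_{a\ge0}\Big(\frac{\mu_t-z}{D}\Big)^a\Big(\frac{D}{\mu'_s-z}\Big)^{a+1},
\]
where the two fractions in parentheses have absolute value at most $\frac12$ and $\frac23$. We keep $O(p)$
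terms and insert them in \eqref{eq:cauchy}. We sum first over the $t$ in each nonempty box, and then evaluate at
each $s$. This applies $B$ with error $e^{-K'p}$, for any fixed $K'$, in $O((h'+|X'|)\,p\log n)$ operations.

Now start with the full index set $X$, in whose eigenbasis the input is supported on $S$, and pass to
$X'=I$. Then split $I$ into halves repeatedly, until only single indices remain. At that point the
coordinates are the required entries. There are $O(\log n)$ stages, each of cost $O(hp\log n)$. The first
stage is a contraction and the others are orthogonal maps, so the total error is $O(e^{-K'p}\log n)$.
\end{proof}

\subsection{The total cost}
Step 1 of the algorithm asks for the values
\[
  (gu_1)\cdot x=\sum_m(u_1)_m\,e^{-im\gamma}\sum_ke^{-ik\alpha}\,d_{km}(\beta)\,x_k
\]
on the grid. Here $m$ ranges over an interval $I$ of length $O(l^{2/3})$.

Fix $\beta$. The vector $d_k=(d_{km}(\beta))_m=e^{i\beta J_y}e_k$ is an eigenvector, with eigenvalue $k$, of
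$A=e^{i\beta J_y}J_ze^{-i\beta J_y}$. This matrix is a real linear combination of $J_z$ and $J_x$, so it is
real symmetric tridiagonal. Apart from the common factor $e^{il_1\alpha}$, the number $e^{-ik\alpha}$ depends
only on $k+l_1$ modulo $Q$. Each residue class $S$ has at most $n/Q+1=O(l^{2/3})$ elements. For each class we
compute $\sum_{k\in S}d_{km}(\beta)x_k$ for all $m\in I$ by Lemma~\ref{lem:partial}. We multiply by $(u_1)_m$.
One fast Fourier transform of size $Q\times Q'$ then gives, up to known phases, the values for all $\alpha$
and $\gamma$.

There are $Q$ values of $\beta$, so the cost is
\[
  O\big(Q^2\,l^{2/3}p\log^2n+Q^2Q'\log(QQ')\big)=O(l^{4/3}p^3\log^2n).
\]
The same holds for $y$. Step 2 costs $O(Q^2Q')$. Step 3 is the transpose of the map
$z\mapsto((gu_3)\cdot z)_g$, so it is computed by transposing each stage, at the same cost.

Replacing $T$ by $\widetilde T$ changes $x\star y$ by at most $\eps n^{-1/2}\|x\|\|y\|$. The Fourier
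transforms and the diagonal scalings, including $\lambda^{-1}$, have norms $e^{O(p)}$. So for $K$ large,
the errors from Lemma~\ref{lem:partial} contribute at most $\frac14\eps\|x\|\|y\|$.

For rounding errors, let $x,y$ be unit vectors. Within one stage of Lemma~\ref{lem:partial}, all stored
constants are $O(l)$, and every path from an input to an output meets $O(1)$ multiplications, since the
powers are precomputed. Any composition of complete stages has norm $O(1)$. Therefore all intermediate
values are $e^{O(p)}$, and an error made in one operation is amplified by at most $e^{O(p)}$. There are
$e^{O(p)}$ operations, so $O(p)$ bits keep the total rounding error below $\frac14\eps$. This proves
part~2. \qed

\section{A bound for $6j$ symbols}\label{sec:6j}
The following estimate is what the Ponzano--Regge asymptotics predict. We need it uniformly in $k$,
including at the turning point, and derive it from \eqref{eq:orth} and \eqref{eq:rec} with an energy
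function of Sonin type.

\begin{lemma}\label{lem:6j}
For $0\le k\le2l$ and $l\le s\le l+n^{1/3}$ we have $|f^k_s-f^k_l|\lesssim n^{-1/3}$.
\end{lemma}
\begin{proof}
For $k=0$ the difference is zero. Fix $k\ge1$, write $f_s=f^k_s$, and put
\[
  Y=k(k+1),\quad s_*=\sqrt{n^2-Y},\quad h_s=b_s-2Ys,\quad \Delta_s=b_s^2-h_s^2=4Ys^2(s_*^2-s^2).
\]
The recurrence \eqref{eq:rec} becomes
\begin{equation}\label{eq:D}
  D_s:=h_sf_s-b_sf_{s-1}=b_{s+1}f_{s+1}-h_{s+1}f_s .
\end{equation}
Define $E_s=b_s^2(f_s-f_{s-1})^2+4Ysb_sf_sf_{s-1}$. Expanding the squares shows
\begin{equation}\label{eq:E}
  E_s=D_s^2+\Delta_sf_s^2,\qquad E_{s+1}=D_s^2+\Delta_{s+1}f_s^2 .
\end{equation}

\head{Beyond the turning point.}
For $s>s_*$ we have $h_s<-b_s$. From $b_sf_{s-1}=(h_s+h_{s+1})f_s-b_{s+1}f_{s+1}$ and $b_n=0$, downward
induction gives
\begin{equation}\label{eq:mono}
  |f_{s-1}|\ge|f_s|\qquad(s_*<s\le n-1).
\end{equation}

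\head{Well before the turning point.}
Suppose $s_*\ge0.4n$, and consider the range $n/4\le s\le s_*-0.05n$. There $b_s\asymp n^3$,
$\Delta_s\asymp k^2n^4$ and $|\Delta_{s+1}-\Delta_s|\lesssim\Delta_s/n$. By \eqref{eq:E},
$|E_{s+1}-E_s|\lesssim E_s/n$, so all $E_s$ in the range are comparable. Summation by parts in
\eqref{eq:rec}, together with \eqref{eq:orth}, gives
\[
  \sum_sb_s(f_s-f_{s-1})^2=2Y\sum_s(2s+1)f_s^2\lesssim kn^2 .
\]
Hence the $E_s$ in the range sum to $O(kn^5)$, and each of them is $O(kn^4)$. By \eqref{eq:E} we get
$f_s^2,f_{s-1}^2\le E_s/\Delta_s\lesssim1/k$. The definition of $E_s$ then bounds $f_s-f_{s-1}$. In this range
we thus have
\begin{equation}\label{eq:bulk}
  E_s\lesssim kn^4,\qquad |f_s|\lesssim k^{-1/2},\qquad |f_s-f_{s-1}|\lesssim k^{1/2}/n .
\end{equation}

\head{Case 1: $s_*\ge0.6n$.}
By \eqref{eq:bulk}, $|f_s-f_l|\lesssim\min(k^{-1/2},k^{1/2}n^{-2/3})\le n^{-1/3}$.

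\head{Case 2: $s_*<0.4n$.}
Here $k\asymp n$. For $s\ge l$, \eqref{eq:mono} shows that $|f_s|\le|f_{s'}|$ whenever $0.4n\le s'\le l$.
So \eqref{eq:orth} gives $f_s^2\lesssim1/n$.

\head{Case 3: $0.4n\le s_*<0.6n$.}
Again $k\asymp n$. We show that $|f_s|\lesssim n^{-1/3}$ for all $s\ge n/4$. Let
$s_1=\lfloor s_*-C_1n^{1/3}\rfloor$ with a large constant $C_1$. For $n/4\le s\le s_1$ write $t=s_*-s$, so that
$\Delta_s\asymp n^5t$, and put
\[
  F_s=\frac{E_s}{\sqrt{\Delta_s}},\qquad
  \theta_s=\frac1{\sqrt{\Delta_{s+1}}}-\frac1{\sqrt{\Delta_s}},\qquad
  W_s=b_s^2(f_s^2-f_{s-1}^2).
\]
The explicit form of $\Delta_s$ gives $|\theta_s|\lesssim n^{-5/2}t^{-3/2}$ and
$|\theta_{s+1}-\theta_s|\lesssim n^{-5/2}t^{-5/2}$. From \eqref{eq:D} and \eqref{eq:E},
\begin{align*}
  W_s&=\Delta_sf_s^2+2h_sf_sD_s-D_s^2,\\
  W_{s+1}&=D_s^2+2h_{s+1}f_sD_s-\Delta_{s+1}f_s^2,\\
  F_{s+1}-F_s&=\theta_s\big(D_s^2-\sqrt{\Delta_s\Delta_{s+1}}\,f_s^2\big).
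\end{align*}
Since $2|f_sD_s|\le F_s$ and $|h_s|\lesssim n^3$, both $W_s$ and $W_{s+1}$ are $O(n^3F_s)$.

Put $\widetilde F_s=F_s-\frac12\theta_sW_s$. Then $|\widetilde F_s-F_s|\lesssim n^{1/2}t^{-3/2}F_s$, and
for $C_1$ large this difference is at most $\frac12F_s$. The three identities give
\begin{align*}
  \widetilde F_{s+1}-\widetilde F_s
  ={}&\theta_s\Big[\tfrac12\big(\sqrt{\Delta_{s+1}}-\sqrt{\Delta_s}\big)^2f_s^2-(h_{s+1}-h_s)f_sD_s\Big]\\
   &-\tfrac12(\theta_{s+1}-\theta_s)W_{s+1}.
\end{align*}
As $|h_{s+1}-h_s|\lesssim n^2$, the three terms are $O(t^{-3}F_s)$, $O(n^{-1/2}t^{-3/2}F_s)$ and
$O(n^{1/2}t^{-5/2}F_s)$. The last bound is the largest, and $\sum_{s\le s_1}n^{1/2}t^{-5/2}=O(1)$. So $F_s$ is
at most a constant times its value at $s=\lceil n/4\rceil$, which is $O(n^2)$ by \eqref{eq:bulk}. We obtain
\[
  f_s^2\le\frac{F_s}{\sqrt{\Delta_s}}\lesssim(nt)^{-1/2}\lesssim n^{-2/3}\quad(n/4\le s\le s_1),
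  \qquad E_{s_1}\lesssim n^{14/3}.
\]

For $s_1<s\le s_*$, the numbers $\Delta_s$ are nonnegative and decreasing. So \eqref{eq:E} gives
$D_{s-1}^2\le E_s\le E_{s_1}$. Since $|h_s|\le b_s\asymp n^3$ there, \eqref{eq:D} gives
$|f_s|\le|f_{s-1}|+O(n^{-2/3})$. There are $O(n^{1/3})$ such steps, so the bound $O(n^{-1/3})$ persists up
to $s_*$. By \eqref{eq:mono} it also holds beyond $s_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{sec:opt}
\subsection{The lower bound}
\begin{lemma}\label{lem:inj}
Let $l_1=l_2=l_3=l$. All unit vectors $u,v,w$ satisfy $|\langle T,u\otimes v\otimes w\rangle|\lesssim n^{-2/3}$.
\end{lemma}
\begin{proof}
Put $o_k=\langle u\otimes v,\Omega_k(u\otimes v)\rangle$. The $O_{k\mu}$ are an orthonormal basis of all
matrices, and the matrices $uu^*$ and $vv^*$ have norm $1$. By the Cauchy--Schwarz inequality,
\[
  \sum_k|o_k|\le\sum_{k,\mu}|\langle u,O_{k\mu}u\rangle|\,|\langle v,O_{k\mu}^*v\rangle|\le1 .
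\]
By \eqref{eq:proj},
\[
  q(s):=\frac{n}{2s+1}\,\|\Pi_s(u\otimes v)\|^2=\sum_k(-1)^kf^k_s\,o_k .
\]
So Lemma~\ref{lem:6j} gives $|q(s)-q(l)|\lesssim n^{-1/3}$ for $l\le s\le l+n^{1/3}$. These $q(s)$ sum to at
most $\sum_s\|\Pi_s(u\otimes v)\|^2=1$, so one of them is at most $n^{-1/3}$. Hence $q(l)\lesssim n^{-1/3}$.
By \eqref{eq:cg}, $|\langle T,u\otimes v\otimes w\rangle|^2\le\|u\star v\|^2/n=q(l)/n$.
\end{proof}

If $\widetilde T$ is as in \eqref{eq:dec} and $\|\widetilde T-T\|\le\frac12$, then
\[
  \tfrac12\le|\langle T,\widetilde T\rangle|\lesssim n^{-2/3}\sum_r|c_r|\le n^{-2/3}\sqrt R\;\kappa .
\]
This proves part 1.

\subsection{The noise gain of the sampled product}
Let $l$ be even. If $p>l$, direct summation already has $R=O(l^{4/3}p^2)$ and $\kappa=1$. So assume $p\le l$.
We sharpen Lemma~\ref{lem:lambda}.

All three factors are long, with $M=\frac14l^{2/3}$. The integer triples with $m_1+m_2+m_3=0$ form a
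triangular lattice. Let $H$ be the hexagon $\max_i|m_i|\le M$ in it, and let $t=\max_{m\in H}|T_m|$. By the
closed formula for the central $3j$ symbol \cite{Edmonds},
\[
  t^2\ge T_{000}^2=\frac{1}{3l+1}\binom{l}{l/2}^3\Big/\binom{3l}{3l/2}\asymp l^{-2}.
\]

The equations $J_+T=0$ and $J_-T=0$ say that on every elementary triangle of the lattice, a weighted sum of
the three values of $T$ vanishes. For a triangle in $H$, the weights $a_m/(l+\frac12)$ lie in
$[1-M^2/l^2,1]$. So the unweighted sum has absolute value at most $3tM^2/l^2$. Consequently, if two
triangles in $H$ share an edge, the values at their opposite vertices differ by at most $6tM^2/l^2$. We call
the passage between such opposite vertices a \emph{step}.

Steps preserve the color $m_1-m_2\bmod3$. Any two points of $H$ of the same color are joined by at most
$2M+1$ steps. Indeed, suppose for instance that $m_1=\max_i|m_i|\ge2$. Then $m_2,m_3\le0$, and the step to
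$m+(-2,1,1)$ uses only vertices in $H$ and lowers $\max_i|m_i|$. The other cases are symmetric. Once
$\max_i|m_i|\le1$, two points of the same color are at most one step apart.

Since $6(2M+1)M^2/l^2\le\frac{18}{64}<\frac12$, there is a color class $H_0\subset H$ on which $T$ has constant
sign and $|T_m|\ge t/2$. The indicator function of a color is, up to phases, the mean of the three functions
$e^{2\pi ia(m_1-m_2)/3}$, $a=0,1,2$. These correspond to three points of our grid of angles $\varphi$.
Therefore
\[
  |\lambda|\ge\frac t2\sum_{m\in H_0}G_1(m_1)G_2(m_2)G_3(m_3).
\]

Put $\sigma=M/\sqrt p\ge\frac14l^{1/6}$. We have $G_i(m)\ge c$ for $|m|\le\sigma/2$, and
$G_i(m)\le e^{-m^2/\sigma^2}$ for all $m$. So $|\lambda|\gtrsim\sigma^2/l$ and $\|\psi\|^2\lesssim\sigma^3$.
The Gauss--Legendre weights are $O(1/Q)$ \cite[\S15.3]{Szego}, so $\omega_g\lesssim1/(Q^2Q')$. The terms
of \eqref{eq:Ttilde} have $|c_g|=\omega_g\|\psi\|/|\lambda|$, and $\sum_g\omega_g=1$. Hence
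\[
  \kappa^2\le\frac{\|\psi\|^2}{|\lambda|^2}\,\max_g\omega_g\lesssim\frac{l^2}{\sigma\,Q^2Q'}\lesssim p^{-3/2}.
\]
This proves part 2. \qed

\end{document}
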